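# Asymptotically Exact Compensation of Stribeck, Dahl and LuGre Friction of Unknown Shape from Arbitrarily Sparse, Self-Scheduled Position Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive speed observers for systems with friction usually need a formula for the friction law. Sliding-mode observers need no formula, but are exact only if the position is measured infinitely fast. We show that both requirements can be dropped at once. The plant is a single mass with positive viscous damping. Its friction belongs to one of three infinite-dimensional families: static curves with true stiction, one-state bristle laws whose force increases with the deflection, and LuGre laws with any monotone Lipschitz Stribeck curve. Only a bound on the data of the model is known. For every $h>0$ and every bound on the measurement delay, we construct an observer and a bounded tracking controller that read the position at instants at least $h$ apart. They choose these instants, partly at random, and use a finite preview of the input or reference. Almost surely, from every initial state and without excitation, the position and speed errors tend to zero in continuous time. Under noise and unmodeled forces of small unknown size $\varepsilon$, these errors are ultimately $O(\varepsilon)$ and $O(\sqrt\varepsilon)$. No speed observer has a better worst-case order, even with continuous measurements. The construction searches a compact class of functions, so it establishes feasibility and not computational efficiency.

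*Index Terms:* Nonlinear friction; adaptive observers; sampled-data systems; tracking control.

## I. Introduction

Friction limits the precision of servo drives, and no single description of it is generally accepted [2]. Static curves compete with dynamic laws such as those of Dahl [3] and LuGre [4]. Global adaptive compensation has long been possible when the speed is measured [5]. Most drives, however, have only a position sensor.

For position measurements, Romero, Ortega, Fang and Bobtsov [1] gave a globally convergent immersion and invariance (I&I) observer. It applies to the law $\theta_1v+\theta_2\tanh(\vartheta v)$ with $\vartheta$ known. Their tracking result assumes excitation; a version without excitation appears in [6]. They left Stribeck, Dahl and LuGre friction open, and they questioned whether the formulas used in control theory describe real friction well enough.

The usual alternative treats friction as a bounded perturbation and differentiates the position with a sliding mode [7], [8]. This needs no formula, but exactness is lost when the position is sampled [9]. The merits of the two approaches are under active dispute [1], [6], [10]. Behind the dispute lies a basic question: *does exact compensation require either a friction formula or unlimited measurement bandwidth?*

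For the three families of Definition 1, we show that it requires neither.

- The speed can be recovered exactly, in the limit, from delayed samples at any prescribed minimum spacing (Proposition 1). The inertia, the friction functions and the family are all unknown.
- Every reference with bounded speed and acceleration can be tracked with a bounded force and no excitation (Proposition 2). Without noise or unmodeled forces, no prior bound on the plant is needed (Proposition 3).
- The $\sqrt\varepsilon$ accuracy of the observer has the optimal order. Exact observation is impossible with periodic samples, and also impossible if friction is regarded as an arbitrary bounded force (Proposition 4).

Convergence is almost sure. The scheme must choose its sampling instants and know the input or reference a fixed time ahead. The applied force varies continuously in time rather than being held between samples, although it may have jumps.

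Standard sampled-data observers assume a known model and a sufficiently short sampling period [11]. Feedback for nonparametric plants is studied in [12], [13], [14], with the full state measured. We are not aware of a published result on exact intersample tracking for unknown nonparametric friction from slow position samples. Three difficulties have to be handled together. Stribeck friction makes nearby motions separate between samples. Stiction destroys smoothness and backward uniqueness. Finally, the LuGre state is unobservable at two critical speeds.

Several ingredients are borrowed. Selecting a convergent sequence of data-consistent models is the principle of [14], and monotone scans of a set of candidates go back to [15]. Random sampling as a remedy for aliasing is due to [16], and observability from generic sampling instants to [17]. The covering argument of Lemma 3 follows embedding theory [18], and the state update is a moving-horizon fit [19].

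Section II presents the observer and Section III the compensator. Section IV proves the estimate needed for the LuGre model. Section V gives the impossibility results, and Section VI concludes.

## II. Adaptive Observer Design

### A. Model of the system and problem formulation

Consider

$$\dot x=v,\qquad m\dot v=u+d-\sigma v-F. \tag{1}$$

Here $u$ is the control, $d$ an unmodeled force and $F$ the friction. The state is $s=(x,v,z)$, where $z\in[-1,1]$ is a normalized bristle deflection.

**Definition 1.** Let $M\ge2$. The class $\mathcal M=\mathcal M(M)$ consists of the models (1) with $m,\sigma\in[1/M,M]$ and friction of one of the following types.

**(S)** $F\in\varphi(v)+F_s\operatorname{Sgn}(v)$, where $\operatorname{Sgn}(0)=[-1,1]$. Here $F_s\in[0,M]$, and $\varphi$ is $M$-Lipschitz with $|\varphi|\le M$. To unify the notation we add the dummy equation $\dot z=-z$.

**(B)** $F=\varphi(v,z)$ and $\dot z\in g(v,z)-\mathcal N(z)$, where $\mathcal N$ is the normal cone of $[-1,1]$. Here $|\varphi|\le M$ and $|g(0,0)|\le M$. For each $W\ge1$, on $|v|\le W$, the functions $\varphi$ and $g$ are $MW$-Lipschitz and
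$$\varphi(v,z)-\varphi(v,\bar z)\ge (z-\bar z)/(MW)\quad\text{for }z\ge\bar z.$$

**(L)** $F=az+b\dot z$ and $\dot z=\lambda\big(v-|v|z/\gamma(v)\big)$, with $a,b,\lambda\in[1/M,M]$. The function $\gamma:\mathbb R\to[1/M,1]$ is $M$-Lipschitz and, on each half-line, nonincreasing in $|v|$.

For large $M$, type S contains the law of [1], with $\vartheta$ unknown, and bounded Lipschitz Stribeck curves with true stiction. Type B contains the Dahl law $\varphi=az$, $g=\lambda(v-|v|z)$. It also contains the LuGre law without bristle damping and the elastic–plastic element $g=\lambda v$. Type L contains the full LuGre law simulated in [1], with the invariant range of the deflection scaled to $[-1,1]$.

Fix $h>0$ and $\tau\ge0$. The observer may read $y(t)=x(t)+\nu(t)$ at instants of its choice, any two of which are at least $h$ apart. Each reading arrives within time $\tau$. We divide time into *blocks* $[kT,(k+1)T)$, where $T=nh\ge\max\{\tau,3\}$ and $n$ is a large integer.

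**Assumption 1.** The plant belongs to $\mathcal M(M)$, and $M$ is known.

**Assumption 2.** $|\nu|,|d|\le\varepsilon$ for an unknown $\varepsilon\in[0,1]$. For a given plant and initial state, $\nu$ and $d$ are Borel functions of time and of the past input.

This allows quantization and small motion-dependent modeling errors. It excludes disturbances that have access to the observer's random numbers.

**Assumption 3.** $|u|\le U$, with $U$ known. The input on block $k$ is known at time $kT$. It is a Borel function of the readings and random numbers of blocks $0,\dots,k-2$.

Every bounded input prescribed in advance satisfies Assumption 3. So does the controller of Section III.

We record some elementary facts. Give each type the topology of convergence of its constants and locally uniform convergence of its functions. By Arzelà–Ascoli, their disjoint union $\mathcal M$ is compact and metrizable. Each model is a locally Lipschitz perturbation of a maximal monotone inclusion, so it has unique forward solutions [20].

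Put $b=0$ for types S and B. The derivative of $mv+bz$ equals $-(\sigma/m)(mv+bz)+u+d$, plus a term bounded in terms of $M$. Hence, for $|d|\le1$,

$$|v(t)-e^{-\sigma t/m}v(0)|\le C_0(1+U), \tag{2}$$

where $C_0$ depends only on $M$. Set
$$V=C_0(1+U)+1,\qquad X=\mathbb R\times[-V,V]\times[-1,1].$$
Every solution eventually stays in $X$, and solutions that start in $X$ satisfy $|v|\le2V$.

Consider two solutions $s,\bar s$ that start in $X$, with the same model, the same input and $d=0$. Write $\tilde s=s-\bar s$ and $E=|\tilde s|$. Monotonicity of $\operatorname{Sgn}$ and $\mathcal N$ gives $L=L(M,U)\ge0$ such that

$$E(t')\le e^{L(t'-t)}E(t),\qquad t'\ge t. \tag{3}$$

The same Gronwall argument has two further consequences.

- **(P1)** Start a model $f$ with zero disturbance, and a model $f^\circ$ with disturbance $|d|\le1$, at the same point of $X$. Under a common input, their states differ by at most $C\|d\|_\infty+o(1)$ over a time $2T$. The term $o(1)$ tends to zero as $f\to f^\circ$, uniformly in the input and the starting point.
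- **(P2)** On bounded time intervals, solutions depend continuously on the model, the initial state and $d$. Here $d$ ranges over the unit ball of $L^\infty$ with its weak* topology. Indeed, the additional term in the Gronwall estimate is a multiple of $\int_0^t\tilde v\,\tilde d$. It tends to zero uniformly because the functions $\tilde v$ are bounded and equi-Lipschitz.

Unless stated otherwise, $C$ denotes constants that depend only on $M,U,h,n$.

### B. Selection of the sampling instants

In this subsection we fix a model and an input $|u|\le U$ on $[0,T]$, and take $d=0$. We identify solutions with their initial states in $X$, and write $\Phi(s)$ for the state at time $T$.

An instant $\alpha\in[0,T)$ is reserved for another use. A *pattern* is a set $P\subset[h,T-h]$ of two or more points, at least $h$ from each other and from $\alpha$. For $s,\bar s\in X$ put

$$R=\max_{t\in P}|\tilde x(t)|,\qquad \Delta=E(T)-\tfrac18E(0).$$

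We want a pattern for which small $R$ forces $\Delta$ to be small or negative.

For types B and L let $G(v,z)=\sigma v+F$. For type L,

$$G(v,z)=(\sigma+b\lambda)v+\beta(v)z,\qquad \beta(v)=a-b\lambda|v|/\gamma(v). \tag{4}$$

Set $\psi(t)=|\beta(v(t))|$ for type L, and $\psi\equiv1$ otherwise.

**Lemma 1.** If $\Delta>0$, then for all $\delta>0$ and $w\in(0,1]$,
$$\operatorname{meas}\{t\in[0,T]:|\tilde x(t)|\le\delta,\ \psi(t)\ge w\}\le Cw^{-3/2}(\delta/\Delta)^{1/2}.$$

*Proof.* Cover $[0,T]$ by at most $C/w$ closed subintervals of length at most $cw$, where $c\le1$ is a small constant. Since $\psi$ is Lipschitz, $\psi\ge w/2$ on each such interval $J$ that meets the set. Let $\mu>0$ be the measure of $\{t\in J:|\tilde x|\le\delta\}$. It suffices to prove

$$\Delta\le C\delta/(w\mu^2). \tag{5}$$

The last set contains points $t_1<t_2<t_3<t_4$ with gaps at least $\mu/4$. The mean value theorem gives $t_a\in(t_1,t_2)$ and $t_b\in(t_3,t_4)$ at which $|\tilde v|\le8\delta/\mu$.

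For type S, the quantity $E_0=|(\tilde x,\tilde v)|$ satisfies (3) by itself. Integrating $\tilde v$ from $t_a$ to $t_2$ gives
$$E_0(t_a)\le C\delta/\mu+CcE_0(t_a).$$
For small $c$, it follows that $E_0(T)\le C\delta/\mu$. Since $e^{-T}\le1/8$, we have $\Delta\le E_0(T)$, which proves (5).

For types B and L,

$$m\dot{\tilde v}=-[G(v,z)-G(v,\bar z)]-[G(v,\bar z)-G(\bar v,\bar z)]. \tag{6}$$

The right side is continuous in time. The first bracket has modulus at least $\psi|\tilde z|/C$, and the second at most $C|\tilde v|$. Thus, on $J$,
$$E\le|\tilde x|+C(|\tilde v|+|\dot{\tilde v}|)/w.$$
There is $t_c\in(t_a,t_b)$ with $|\dot{\tilde v}(t_c)|\le C\delta/\mu^2$. Integrate forward from $t_c$ to $t_b$ and to $t_4$, using (3). This gives
$$|\tilde v(t_c)|+|\tilde x(t_c)|\le C\delta/\mu+CcwE(t_c).$$
Hence $E(t_c)\le C\delta/(w\mu^2)+CcE(t_c)$, with constants independent of $c$. Taking $c$ small and applying (3) proves (5). ∎

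The proof uses only forward estimates, so it allows solutions to merge.

Divide $[0,T]$ into *cells* $[ih,(i+1)h]$. A cell is *free* if it is neither first nor last and does not meet $(\alpha-h,\alpha+h)$. At most five cells are not free. Two or more points in distinct free cells of equal parity form a pattern.

**Lemma 2.** Let $n\ge n_0(M,U,h)$. For every model, input and $\alpha$, there is a random pattern with the following property. For each pair $s,\bar s\in X$ with $\Delta>0$ and each $\delta>0$,

$$\mathbb P(R\le\delta)\le C(\delta/\Delta)^7. \tag{7}$$

*Proof for types S and B.* Choose independent uniform points in 14 free even cells. By Lemma 1, each point satisfies $|\tilde x|\le\delta$ with probability at most $C(\delta/\Delta)^{1/2}$. Multiply these bounds. ∎

Type L is treated in Section IV. The exponent in (7) exceeds six, the dimension of the set of pairs. This allows one pattern to serve all pairs.

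For $\rho>0$ define
$$\omega_\rho(R)=\sqrt{\rho R}+R^2/\rho.$$
This function is increasing. It satisfies $\omega_\rho(R)\ge R$ and $\omega_\rho(R+R')\le2\omega_\rho(R)+2\omega_\rho(R')$.

**Lemma 3.** Let $n\ge n_0$ and $\kappa>0$. There is $\Lambda=\Lambda(M,U,h,n,\kappa)$ with the following property. For every model, input, $\alpha$, center $\hat s\in X$ and scale $\rho>0$, some pattern satisfies

$$|\Phi(s)-\Phi(\bar s)|\le\tfrac18|s-\bar s|+\kappa\big(|s-\hat s|+|\bar s-\hat s|\big)+\Lambda\,\omega_\rho(R) \tag{8}$$

for all $s,\bar s\in X$.

*Proof.* For $j\in\mathbb Z$ put $\delta_j=2^j\rho$. For $i\ge0$ choose a $\delta_j$-net $N_{ij}$ of $\{s\in X:|s-\hat s|\le2^i\delta_j\}$ with at most $C2^{3i}$ points. By (3), moving $s$ and $\bar s$ by at most $\delta_j$ changes $R$ and $\Delta$ by at most $C_1\delta_j$.

Suppose that a pair violates (8). Then there is $j$ with $R\le\delta_j$ and
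$$\Delta>\kappa(|s-\hat s|+|\bar s-\hat s|)+\Lambda\omega_\rho(\delta_{j-1}).$$
Indeed, if $R>0$ take $\delta_{j-1}<R\le\delta_j$, and if $R=0$ take $j$ sufficiently negative. Note that $\omega_\rho(\delta_{j-1})\ge2^{|j|/2}\delta_j/4$.

Let $i\ge0$ be the least index such that both points lie within $2^i\delta_j$ of $\hat s$. Their distances to $\hat s$ add up to at least $(2^{i-1}-1)\delta_j$. If $\Lambda\ge8(C_1+\kappa)$, some pair in $N_{ij}$ therefore has
$$R\le(1+C_1)\delta_j,\qquad \Delta\ge\big(\kappa2^{i-1}+\Lambda2^{|j|/2}/8\big)\delta_j.$$

For the random pattern of Lemma 2, the probability that this happens for some $i,j$ is at most
$$C\sum_{i,j}\frac{2^{6i}}{(\kappa2^i+\Lambda2^{|j|/2})^7}\le\frac{C}{\kappa^{13/2}\Lambda^{1/2}}\sum_{i,j}2^{-i/2-|j|/4}.$$
Here we used $(A+B)^7\ge A^{13/2}B^{1/2}$. The bound is less than one for large $\Lambda$. ∎

### C. Proposed adaptive observer

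Set $K=e^{2LT}$ and $\kappa=1/(32K)$. Take $\Lambda$ from Lemma 3 and put $\Gamma=16\Lambda$. Every nonempty compact metric space is a continuous image of the Cantor set $\mathcal C\subset[0,1]$ [21]. Fix a continuous surjection $\pi:\mathcal C\to\mathcal M$.

Initialize $s^{\rm p}_0=\hat s_0=\hat s_1=0$ and $\rho_0=\rho_1=1$, and choose any models $f_0,f_1$. At time $kT$ the observer performs the following steps, omitting the first two for $k<2$.

**Step 1: model selection.** For $\theta\in\{0\}\cup\{2^{-j}:j\ge0\}$, let $H_k(\theta)$ be the set of triples $(\xi,s(0),d)$ such that

- $\xi\in\mathcal C$, $s(0)\in\mathbb R^2\times[-1,1]$ and $\|d\|_\infty\le\theta$;
- the corresponding solution of model $\pi(\xi)$ matches all readings of blocks $0,\dots,k-2$ to within $\theta$.

Let $\theta_k$ be the least $\theta$ for which this set is nonempty. Let $\xi_k$ be the least $\xi$ occurring in $H_k(\theta_k)$, and put $f_k=\pi(\xi_k)$. Set $\rho_k=\theta_k$ if $\theta_k>0$, and $\rho_k=1$ otherwise.

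**Step 2: state update.** Put $j=k-2$. For $s\in X$, consider the undisturbed solution of $f_j$ that leaves $s$ at time $jT$. Let $J_j(s)$ be its largest misfit on the pattern readings of block $j$. Choose

$$s^{\rm f}_j\in\arg\min_{s\in X}\big\{|s-s^{\rm p}_j|+\Gamma\omega_{\rho_j}(J_j(s))\big\}. \tag{9}$$

Follow that solution from $s^{\rm f}_j$ for two blocks. Let $s^{\rm p}_{j+1}$ and $\hat s_{j+2}$ be the projections onto $X$ of its values at $(j+1)T$ and $(j+2)T$.

**Step 3: estimate.** On block $k$, the estimate $\hat s(t)=(\hat x,\hat v,\hat z)$ is the undisturbed solution of $f_k$ with $\hat s(kT)=\hat s_k$.

**Step 4: sampling.** Draw $\alpha_k$ uniformly from $[0,T)$, independently of earlier draws. Take a pattern $P_k$ from Lemma 3 for the model $f_k$, the input on block $k$, and $\alpha_k,\hat s_k,\rho_k$. Read the position at the instants $kT+P_k$. Also read it at the *audit instant* $t_k=kT+\alpha_k$, provided $k\ge1$ and $t_k-t_{k-1}\ge h$.

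All readings are at least $h$ apart. Those used in Steps 1 and 2 have arrived because $T\ge\tau$.

The sets $H_k(\theta)$ are compact. They are closed by (P2), and two readings bound $x(0)$ and $v(0)$ through (2). They are nonempty for $\theta\ge\varepsilon$, so the minima in Step 1 exist. The choices in Steps 2 and 4 range over nonempty compact sets that have closed graph in the data. We make them by fixed Borel selections [21].

**Proposition 1.** Let $h>0$ and $\tau\ge0$ be arbitrary, and let $n\ge n_0$ satisfy $nh\ge\max\{\tau,3\}$. Under Assumptions 1–3, for every initial state, almost surely,

$$\limsup_{t\to\infty}|\hat x-x|\le C\varepsilon,\qquad\limsup_{t\to\infty}|\hat v-v|\le C\sqrt\varepsilon. \tag{10}$$

In particular, both errors tend to zero when $\varepsilon=0$.

*Proof.* We find a solution that explains all the readings and show that the estimate approaches it. The audits then let us compare the estimate with the plant between readings.

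*A solution that explains the readings.* The sequence $\theta_k$ is nondecreasing and at most $2\varepsilon$. Its positive values are powers of two, so it is eventually equal to some $\theta\le2\varepsilon$. From then on the compact sets $H_k(\theta)$ decrease. Hence $\xi_k$ increases to a limit $\xi^\circ$, and $f_k\to f^\circ=\pi(\xi^\circ)$.

By compactness, $\bigcap_kH_k(\theta)$ contains a triple with first entry $\xi^\circ$. It defines a solution $s^\circ$ of $f^\circ$, with disturbance at most $\theta$, that matches *every* reading to within $\theta$. The model $f^\circ$ need not be the true one.

*Convergence to this solution.* Take $k$ large, so that $s^\circ_k:=s^\circ(kT)\in X$ and $\omega:=\omega_{\rho_k}$ no longer changes. Let $\eta_k$ be the largest distance, over $[kT,(k+2)T]$, between $s^\circ$ and the undisturbed solution of $f_k$ from $s_k^\circ$. By (P1), $\limsup\eta_k\le C\theta$.

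Put $\chi_k=\omega(\theta+\eta_k)\ge\eta_k$. The choice of $\rho_k$ gives $\limsup\chi_k\le C\theta$, both for $\theta>0$ and for $\theta=0$. Also $\omega(J_k(s^\circ_k))\le\chi_k$.

Write $A_k=|s^{\rm p}_k-s^\circ_k|$ and $D_k=|s^{\rm f}_k-s^\circ_k|$. Testing (9) with $s^\circ_k$ gives
$$|s^{\rm f}_k-s^{\rm p}_k|+\Gamma\omega(J_k(s^{\rm f}_k))\le A_k+\Gamma\chi_k.$$
For the pair $s_k^{\rm f},s^\circ_k$ we have $R\le J_k(s_k^{\rm f})+J_k(s_k^\circ)$. Therefore
$$D_k\le2A_k+\Gamma\chi_k,\qquad\omega(R)\le2A_k/\Gamma+4\chi_k.$$
Projection onto $X$ is nonexpansive, so (3) yields
$$|\hat s_k-s^\circ_k|\le KD_{k-2}+\chi_{k-2}.$$
Substituting these bounds in (8), we obtain
$$\begin{aligned}A_{k+1}&\le\chi_k+\tfrac18D_k+\kappa\big(D_k+2|\hat s_k-s^\circ_k|\big)+\Lambda\omega(R)\\&\le\tfrac7{16}A_k+\tfrac18A_{k-2}+C(\chi_k+\chi_{k-2}).\end{aligned}$$
The two coefficients add up to less than one. Thus $A_k$ is bounded and $\limsup A_k\le C\theta$. By the preceding bounds and (3), for every outcome of the draws,

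$$\limsup_{t\to\infty}|\hat s(t)-s^\circ(t)|\le C\varepsilon. \tag{11}$$

*Comparison with the plant.* At every reading, $|x^\circ-x|\le\theta+\varepsilon$. By (11), the upper limit of $|\hat x-x|$ along the audits that are performed is at most $C_2\varepsilon$.

Fix $\delta>0$. Let $S_k$ be the set of times in block $k$ at which $|\hat x-x|>C_2\varepsilon+\delta$. Let $B_k$ be the event that audit $k$ is performed and $t_k\in S_k$. We have just shown that only finitely many $B_k$ occur.

Let $\mathcal G_k$ be generated by $\alpha_0,\dots,\alpha_k$. By induction from Assumptions 2 and 3, the readings of block $k$ are $\mathcal G_k$-measurable, while $x$ and $\hat x$ on block $k$ are $\mathcal G_{k-2}$-measurable. Audit $k$ is performed whenever $\alpha_{k-1}\le T-h$. Consequently,
$$\mathbb P(B_k\mid\mathcal G_{k-2})\ge\frac{T-h}{T^2}\operatorname{meas}S_k.$$

Lévy's conditional Borel–Cantelli lemma [22] states that, almost surely, an adapted sequence of events occurs infinitely often if its one-step conditional probabilities have infinite sum. Apply it to the even and odd indices separately. It gives $\sum_k\operatorname{meas}S_k<\infty$ almost surely.

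The function $\hat x-x$ is Lipschitz on each block, uniformly in $k$. Hence $|\hat x-x|\le C_2\varepsilon+2\delta$ on all late blocks. Letting $\delta\to0$ along a sequence proves the first bound in (10).

On late blocks, $\hat v-v$ is $C$-Lipschitz. For $0<\ell\le1$, Taylor's formula within a block gives
$$\sup|\hat v-v|\le(2/\ell)\sup|\hat x-x|+C\ell.$$
Take $\ell=\sqrt\varepsilon$, or let $\ell\to0$ after passing to the limit if $\varepsilon=0$. ∎

## III. Adaptive Friction Compensator

Let the reference $r$ have a Lipschitz derivative, with $|\dot r|,|\ddot r|\le M$. Assume that it is known one block ahead. It may be constant or unbounded, and it may stop and reverse arbitrarily often.

### A. Proposed tracking controller

At time $kT$, the controller plans the input for block $k$ on the model $f_k$, starting from $\hat s_k$. The planned motion is therefore the estimate $\hat s$. Put
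$$V_0=\max\{C_0+1,M+3\},\qquad e=\hat x-r,\qquad p=\dot e+\tanh e.$$
The plan has two phases.

1. Apply $u=0$ until $|\hat v|\le V_0$. This phase may be empty.
2. For the rest of the block, prescribe the motion and the force by

$$\dot{\hat v}=\ddot r-p-\frac{\dot e}{\cosh^2e},\qquad u=m_k\dot{\hat v}+\sigma_k\hat v+F_k. \tag{12}$$

Here $m_k,\sigma_k$ are the constants of $f_k$, and $F_k$ is its friction force along the prescribed motion. For type S we select $0\in\operatorname{Sgn}(0)$. By uniqueness, the model follows this motion. In the second phase,

$$\dot p=-p,\qquad\dot e=-\tanh e+p. \tag{13}$$

The constants are chosen in the following order. In the second phase $|p|\le V_0+M+1$. Hence $\hat v$, $\dot{\hat v}$ and $u$ are bounded in terms of $M$ alone. This fixes $U$, and then $V$. By (2) with zero input, the first phase lasts at most $M^2\log V$. We finally choose $n$ as in Proposition 1, and so large that

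$$T\ge M^2\log V+\log(V_0+M+1). \tag{14}$$

### B. Proof of global tracking

**Proposition 2.** Let $h>0$ and $\tau\ge0$ be arbitrary. There are $\varepsilon_0>0$ and $C$, depending only on $M,h,\tau$, with the following property. Suppose Assumptions 1 and 2 hold with $\varepsilon\le\varepsilon_0$. For every initial state and every reference as above, the controller satisfies $|u|\le U(M)$ and, almost surely,
$$\limsup_{t\to\infty}|x-r|\le C\varepsilon,\qquad\limsup_{t\to\infty}|v-\dot r|\le C\sqrt\varepsilon.$$

*Proof.* Assumption 3 holds by construction, so Proposition 1 applies. Since $s^\circ$ is continuous, (11) shows that the jumps of $\hat s$ at block boundaries have upper limit at most $C_3\varepsilon$. Choose $\varepsilon_0\le1$ with $C_3\varepsilon_0<1/8$, and take any $\delta\in(C_3\varepsilon,1/8]$. All late jumps are at most $\delta$.

By (14), each block ends with $|p|\le1$, hence with $|\hat v|\le M+2$. Each late block thus begins with $|\hat v|\le V_0$, and its first phase is empty.

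So (13) eventually holds throughout, with jumps of at most $\delta$ in $e$ and $2\delta$ in $p$. The jumps are $T\ge3$ apart, so eventually $|p|\le3\delta$. Whenever $|e|\ge8\delta$ we have $\tanh|e|\ge4\delta$, and $|e|$ decreases at rate at least $\delta$. In each late block, therefore, $|e|$ either loses $3\delta$, or reaches $[0,8\delta]$ and stays there until the next jump.

It follows that $\limsup|e|\le9\delta$ and $\limsup|\dot e|\le12\delta$. Let $\delta\downarrow C_3\varepsilon$ and combine with (10). ∎

### C. Discussion about Assumption 1

With exact data, the bound on the plant can be learned. Start with an $M\ge2$ that bounds $|\dot r|$ and $|\ddot r|$. Run the controller with $\theta_k\equiv0$. If $H_k(0)$ is empty, wait for a time $h$ with $u=0$. Then discard the data, double $M$ and restart with fresh random numbers. Since the block length changes, we take the reference to be known in advance.

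**Proposition 3.** Let $\nu=d=0$, and let the plant belong to $\mathcal M(M^*)$ for some unknown $M^*$. For every $h>0$, $\tau\ge0$ and initial state, this controller restarts finitely often and its force is bounded. Almost surely, $x-r\to0$ and $v-\dot r\to0$.

*Proof.* The classes increase with $M$, so no restart occurs once $M\ge M^*$. In the final stage the plant might lie outside $\mathcal M(M)$. However, the proofs above use its membership only twice. It makes the sets $H_k$ nonempty, which holds in a stage that never ends. It also bounds the true speed and acceleration, which follows from (1) and (2) with $M^*$.

To apply the audit argument to a given stage, condition on the history at its start. Define $S_k=\emptyset$ if the stage has ended by the beginning of its block $k$. This event belongs to $\mathcal G_{k-2}$, so the argument is unchanged. Thus convergence holds almost surely on the event that the stage never ends. Take the union over the finitely many possible stages. ∎

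## IV. Application to the LuGre Model

This section completes the proof of Lemma 2. The obstacle is that the coefficient $\beta$ in (4) vanishes. At its zeros the force does not depend on $z$, so two different states can produce the same position over a whole interval.

On each half-line, $|v|/\gamma(v)$ increases with $|v|$ at slope at least one. Hence $\beta$ has exactly two zeros $v_-<0<v_+$, with $M^{-4}\le|v_\pm|\le M^3$. Let $D(t)$ be the distance from $v(t)$ to $\{v_-,v_+\}$, and put $u_\pm=(\sigma+b\lambda)v_\pm$. Then $u_-<u_+$ and

$$M^{-2}D\le|\beta(v)|\le CD,\qquad|G(v,z)-u_\pm|\le C|v-v_\pm|. \tag{15}$$

These constants do not depend on $n$. In particular, Lemma 1 holds with $D$ in place of $\psi$.

The proof rests on a dichotomy that depends only on the input and the model. Some inputs push every motion off the critical speeds at predictable times, and we sample at those times. For the other inputs, a motion that keeps returning to a critical speed stays near it, and there the bristle error contracts.

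*Proof of Lemma 2 for type L.* Let $q\in(0,1]$ be a small constant, chosen below independently of $n$. Call a cell *active* if it contains $t<t'$ with
$$\int_t^{t'}(u-u_+)\ge q\qquad\text{or}\qquad\int_t^{t'}(u_--u)\ge q.$$

**Case 1: at least 112 free cells are active.** Select 56 of them with equal parity. Consider one in which the first inequality holds; the other case is symmetric. For $\ell\in[0,q]$, let $\zeta(\ell)$ be the first time $\zeta\ge t$ with $\int_t^\zeta(u-u_+)=\ell$. The map $\zeta$ is increasing. We sample at $\zeta(\ell)$, with $\ell$ uniform on $[0,q]$.

The integral is a Lipschitz function of its upper limit. Therefore, for measurable $A$,

$$\mathbb P(\zeta\in A)\le C\operatorname{meas}A. \tag{16}$$

Fix $w\in(0,1]$ and $j\in\{+,-\}$. Let $\mu$ be the measure of the set of levels $\ell$ with $|v(\zeta(\ell))-v_j|<w$, and suppose $\mu>0$. For each integer $N\ge1$, this set contains $N+1$ levels with gaps at least $\mu/(2N)$. Two consecutive ones have hitting times $\zeta<\zeta'$ with $\zeta'-\zeta\le h/N$. Between these times, $|v-v_j|\le w+C/N$. Using $u_j\le u_+$ and (15), we obtain
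$$\frac\mu{2N}\le\int_\zeta^{\zeta'}(u-u_j)=m\big[v(\zeta')-v(\zeta)\big]+\int_\zeta^{\zeta'}(G-u_j)\le C\big(w+N^{-2}\big).$$
The choice $N=\lceil w^{-1/2}\rceil$ gives $\mu\le C\sqrt w$. Together with (16) and Lemma 1, this yields
$$\mathbb P(|\tilde x(\zeta)|\le\delta)\le C\big(w^{1/2}+w^{-3/2}(\delta/\Delta)^{1/2}\big).$$
We may assume $\delta\le\Delta$. With $w=(\delta/\Delta)^{1/4}$, the bound becomes $C(\delta/\Delta)^{1/8}$. Independent choices in the 56 cells give (7).

**Case 2: fewer than 112 free cells are active.** Choose independent uniform points in all free even cells, and fix a pair $s,\bar s$. If $D>q$ throughout 14 of these cells, Lemma 1 gives (7).

Otherwise, call a cell *bad* if it is not free, is active, or is a sampled cell on which $D>q$ throughout. There are at most 129 bad cells. The remaining cells form at most 130 runs of consecutive cells. In each even cell of a run, mark a time at which $D\le q$. In the rest of this case, all constants are independent of $n$ and $q$.

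*The speed stays near a critical value.* Let $t_1<t_2$ be consecutive marks in a run. Suppose $|v(t_2)-v_+|\le q$; the other case is symmetric. Put $Y=v-v_+$, with positive and negative parts $Y^\pm$. The interval $[t_1,t_2]$ lies in three inactive cells. By (15),

$$Y(t')-Y(t)\le Cq+C\int_t^{t'}|Y|,\qquad t_1\le t\le t'\le t_2. \tag{17}$$

If $Y(t)<0$, apply (17) up to the next zero of $Y$, or up to $t_2$ if there is none. This gives
$$Y^-(t)\le Cq+C\int_t^{t_2}Y^-.$$
Gronwall's inequality yields $Y^-\le Cq$. For small $q$, the speed $v(t_1)$ therefore cannot be within $q$ of $v_-$. Hence $|Y(t_1)|\le q$.

If $Y(t')>0$, apply (17) from the previous zero, or from $t_1$. The same argument gives $Y^+\le Cq$. Thus $|\beta(v)|\le Cq$ from the first mark of the run to the last.

*The error contracts there.* Between these marks, (6) and the bristle equation read
$$m\dot{\tilde v}=a_1(t)\tilde v-\beta(v)\tilde z,\qquad\dot{\tilde z}=a_2(t)\tilde v-\frac{a-\beta(v)}b\,\tilde z,$$
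with $|a_1|,|a_2|\le C$. For small $q$, we have $(a-\beta(v))/b\ge2c_0$, where $c_0=1/(4M^2)$.

Disregard the first and last samples of the run, and let $t<t'$ be consecutive remaining samples. Then $h\le t'-t\le3h$, and $|\tilde v|\le2R/h$ at some time between them. Solve the linear equation for $\tilde v$ in both directions from that time. On $[t,t']$ we obtain
$$\sup|\tilde v|\le C(R+q\sup|\tilde z|),\qquad\sup|\tilde z|\le|\tilde z(t)|+C\sup|\tilde v|.$$
For small $q$, it follows that $\sup|\tilde v|\le C(R+q|\tilde z(t)|)$ and
$$|\tilde z(t')|\le(e^{-2c_0h}+Cq)|\tilde z(t)|+CR\le e^{-c_0h}|\tilde z(t)|+CR.$$
This fixes $q$. If a run has $j\ge1$ such intervals, then across their union
$$E(\text{end})\le Ce^{-c_0hj}E(\text{start})+CR.$$

There are at most 130 such unions. Their values of $j$ add up to at least $n/2-C$, and the rest of $[0,T]$ has length at most $C$. Applying (3) on the rest gives
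$$E(T)\le Ce^{-c_0hn/2}E(0)+CR.$$
For large $n$, therefore, $\Delta\le CR$ for every outcome of the sampling. The event $R\le\delta$ is then empty unless $C\delta/\Delta\ge1$, which proves (7). ∎

## V. Limits of Performance

The following statements apply to all observers, including randomized ones. They use the indistinguishability method familiar from differentiator theory [7], [9]. In each, the stated failure occurs with probability at least $1/2$.

**Proposition 4.** Let $U>0$ and $c_*=\min\{1,U/3\}$.

1. With exact periodic samples and $d=0$, every observer fails to achieve $\hat v-v\to0$ for some plant in $\mathcal M$, some initial state and some known input $|u|\le U$.
2. Let $0<\varepsilon\le1$ and $d=0$, and let $y$ be measured continuously without delay. Every observer has $\limsup|\hat v-v|\ge c_*\sqrt\varepsilon/4$ for some plant in $\mathcal M$, initial state, known input $|u|\le U$ and noise $|\nu|\le\varepsilon$.
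3. Let $\varepsilon>0$, and consider the known plant $\dot v=-v+d$. With exact readings at least $h$ apart, however scheduled, every observer fails to achieve $\hat v-v\to0$ for some force $|d|\le\varepsilon$.

*Proof.* (1) Take $m=1$, $F=0$, $\sigma\in\{1,2\}$ and $u=U\sin(2\pi t/h)$, where $h$ is the sampling period. Each plant has an $h$-periodic motion whose position vanishes at all sampling instants. The two speeds differ by a nonzero sinusoid, so an estimate cannot converge to both.

(2) Take $m=\sigma=1$, $\varphi=0$ and $F_s\in\{0,c_*\}$, and put $\ell=\sqrt\varepsilon$. Let $v_1$ be the triangle wave with mean zero, period $4\ell$ and slopes $\pm c_*$. The input
$$u=\dot v_1+v_1+c_*\operatorname{sgn}v_1$$
satisfies $|u|\le U$ and produces the speed $v_1$ when $F_s=c_*$.

When $F_s=0$, it produces the speed $v_1+Y$, where $Y$ is the periodic solution of $\dot Y=-Y+c_*\operatorname{sgn}v_1$. This solution has mean zero and amplitude $c_*\tanh\ell$. With equal initial positions, the two positions differ by at most $2c_*\ell^2\le2\varepsilon$. Their average is thus an admissible measurement for both plants. For one of them the upper limit of the speed error is at least $\frac12c_*\tanh\ell\ge c_*\sqrt\varepsilon/4$.

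(3) Take a nonzero smooth function $B$ supported in $(0,h/4)$, with $|\ddot B+\dot B|\le\varepsilon$. Let
$$x(t)=\sum_{i\ge0}\varsigma_iB(t-ih/4),$$
with independent fair signs $\varsigma_i$. This motion is produced by an admissible $d$.

In each pair of consecutive bumps, at least one is never sampled. Reversing the sign of the first unsampled bump changes nothing that the observer sees, and is a measure-preserving involution. The speed error on that pair therefore reaches $\max|\dot B|$ with probability at least $1/2$. By Fatou's lemma, this happens for infinitely many pairs with probability at least $1/2$. Fubini's theorem gives a fixed sequence of signs with the same property. ∎

Statement 2 already holds for viscous plus Coulomb friction with an unknown level. Knowing the friction formula therefore does not improve the worst-case noise exponent, and neither does measuring continuously. Statement 3 shows what the positive results rely on: friction obeys a fixed law, even though that law is unknown.

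## VI. Concluding Remarks

For a viscously damped mass with friction of type S, B or L, asymptotically exact observation and tracking need no parametric friction model, no excitation and no minimum sampling rate. It is enough to choose the sampling instants and to preview the input or reference. In this setting, the result answers the existence question raised in [1] for Stribeck, Dahl and LuGre friction.

The construction is not a practical algorithm. It stores all past data and performs global searches, one of them over a class of functions. We give no convergence rate, and the constants can be very large when $h$, $\tau$ or $M$ is large. We also do not treat several degrees of freedom or hysteresis with many internal states. The stick–slip logic of commercial simulators, mentioned in [1], is covered only where it fits Definition 1 up to a small force. An efficient implementation and these extensions remain open.
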